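\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pred}{\mathsf{pred}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{From Oblivious to Adaptive Accuracy under Continual Observation:\\
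Numerical Estimates from Gaussian, Laplace, and Local Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bun, Gaboardi, and Wagaman \cite{BGW26} gave a search problem that one round of randomized response solves for exponentially many time steps on fixed streams, but that no private algorithm solves for more than a constant number of steps on adaptive streams. We prove that algorithms of this kind cannot give such a separation for numerical problems.

Take any algorithm that post-processes, in an arbitrary way, a Gaussian mechanism, a Laplace mechanism, or local randomizers, whose measurements depend neither on earlier noise nor on shared random coins. Suppose that it outputs one of $W$ real numbers at each of $T$ steps, that the correct answers form an interval, and that each output is correct with probability $2/3$ on every fixed stream. We convert it into an algorithm whose outputs are all correct with high probability against an adaptive adversary. The error is unchanged. The privacy parameter grows by a factor $\polylog(T\log W)$, provided in the local case that the result is at most $1$. The conversion is not computationally efficient in general.

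The method has two further consequences. First, $\polylog(k/\gamma)/\gamma^2$ samples from a Gaussian with identity covariance, in any dimension, suffice to answer $k$ arbitrary adaptive statistical queries with error $\gamma$. Second, a polynomial-time $(\eps,\delta)$-DP algorithm releases the Euclidean norm of a running sum of adaptively chosen unit vectors with purely additive error $\polylog(T)\sqrt{\log(1/\delta)}/\eps$, again in any dimension.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

An algorithm that is differentially private (DP) \cite{DMNS06} under \emph{continual observation} \cite{DNPR10,CSS11} reads one record and publishes one answer at each of $T$ time steps. The most accurate algorithms in this model reuse their noise: a single random perturbation enters many answers. Their analysis usually assumes an \emph{oblivious} stream, fixed independently of the noise. Jain, Raskhodnikova, Sivakumar, and Smith \cite{JRSS23} formalized the \emph{adaptive} setting, in which later records may depend on earlier answers, and asked whether it can force much larger error.

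Bun, Gaboardi, and Wagaman \cite{BGW26} showed that it can. In their problem the algorithm must output a vector that is $\alpha$-correlated with a secret $b\in\{\pm1\}^d$ and otherwise nearly orthogonal to every vector in the stream. On fixed streams, one $(3\alpha,0)$-DP randomized response to $b$ remains a good answer for $2^{\Omega(\alpha^4d)}$ steps. An adversary that inserts each answer back into the stream defeats every $(\frac15,\frac1{20})$-DP algorithm within $T=O(1/\alpha^2)$ steps. Adaptivity therefore costs a factor $\Omega(\sqrt T)$ in the privacy parameter. They ask whether a more natural problem separates the two settings.

The obvious candidates are numerical statistics computed from noisy data, and here too the usual algorithms break. Suppose we draw $y=x+\cN(0,\Id_d)$ once and answer each unit vector $v$ with $\ip yv$. A fixed query has error $O(1)$. An adversary who knows $x$ reads off the noise with $d$ queries, asks for its direction, and causes error about $\sqrt d$. For linear queries on a static dataset, Nikolov and Tang \cite{NT26} recently repaired this at polylogarithmic cost. But estimates are often nonlinear in the noisy data: they are debiased, multiplied, projected, or passed to an optimizer. For arbitrary estimates, the available remedy is to run $\widetilde O(\sqrt T)$ independent copies \cite{HKMMS20}, at a polynomial cost in privacy. This leaves the following question.
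\begin{center}
\emph{If a number can be estimated from noisy data on every fixed stream,\\ can it be estimated on adaptive streams at nearly the same privacy cost?}
\end{center}
We show that it can, for Gaussian noise, Laplace noise, and local randomizers, whatever the estimator.

\subsection{Our Results}

A problem is \emph{numerical} if its correct answers at each step form an interval, which may depend on the stream in any way. This includes additive, relative, and instance-specific error guarantees. A \emph{perturbation mechanism} either adds independent Gaussian or Laplace noise to deterministic measurements of the stream, or applies an independent local randomizer to each record (Definition~\ref{def:mech}). Examples are the binary tree mechanism, matrix factorization mechanisms with a lower-triangular encoder, and the oblivious algorithm of \cite{BGW26}.

\begin{theorem}[Theorem~\ref{thm:main}, informal]\label{thm:intro-main}
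Suppose that a numerical problem with $W$ possible outputs is solved on fixed streams, with probability $2/3$ at each step, by post-processing a perturbation mechanism with privacy parameter $\mu$. Then it is solved on adaptive streams, at all $T$ steps with probability $1-\beta$, by post-processing a mechanism of the same type with parameter
\[
\mu'=\mu\cdot\polylog\bigl(T\log W/\beta\bigr).
\]
In the local case we assume $\mu'\le1$. The new post-processing need not be efficient.
\end{theorem}

The factor does not depend on the number of measurements, on the data universe, or on the estimator. The new algorithm sees only noisy data. In particular, in the non-interactive local model with private coins and $\eps\le1$, oblivious and adaptive continual observation are equivalent for all numerical problems, up to this factor in $\eps$. In the setting of \cite{BGW26}, for example, one $\eps$-DP message per bit of $b$ suffices to estimate $\ip b{v_t}$ for $T$ adaptively chosen public vectors $v_t\in\{\pm1\}^d$ with error $\sqrt d\polylog(dT/\beta)/\eps$. Their lower bound shows that the restriction to numerical problems cannot simply be dropped.

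The proof also gives a result in adaptive data analysis. For general high-dimensional distributions, answering $k$ adaptive statistical queries takes $\Omega(\sqrt k)$ samples \cite{HU14,SU15}. Gaussian data need exponentially fewer.

\begin{theorem}[Corollary~\ref{cor:ada}, informal]
Given $\polylog(k/(\beta\gamma))/\gamma^2$ samples from $\cN(m,\Id_d)$ with $m$ unknown, a computationally unbounded algorithm can answer $k$ adaptively chosen queries $\phi:\R^d\to[0,1]$, all with error $\gamma$, with probability $1-\beta$.
\end{theorem}

Theorem~\ref{thm:intro-main} does not apply to a noisy random projection, since the projection is a shared coin that the adversary can attack too. We extend the method to the most basic statistic computed in that way.

\begin{theorem}[Theorem~\ref{thm:norm}, informal]\label{thm:intro-norm}
For $\eps\le1$ and $\delta>0$, a polynomial-time algorithm that is $(\eps,\delta)$-DP under adaptive continual observation releases $\|x_1+\dots+x_t\|_2$ for all $t\le T$, for adaptively chosen vectors of norm at most $1$ in any dimension. With probability $1-\beta$ its additive error is $\polylog(T/\beta)\sqrt{\log(1/\delta)}/\eps$.
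\end{theorem}

The purely additive bounds previously known to us for adaptive streams are $\widetilde O(\sqrt d)$ and $\widetilde O(T^{1/3})$ \cite{JRSS23}. For turnstile streams of length $\mathrm{poly}(d)$, Cohen, Gribelyuk, Manurangsi, and Stemmer \cite{CGMS26} obtain multiplicative error $\omega(1)$ together with additive error $d^{o(1)}$. On oblivious streams, Aamand, Chen, and Silwal \cite{ACS26} estimate the second frequency moment with relative error $\eta$ and additive error $\widetilde O(\eps^{-2}\eta^{-3})$, and ask for the right dependence on $\eta$. Theorem~\ref{thm:intro-norm} gives $\widetilde O(\eps^{-2}\eta^{-1})$ even on adaptive streams, which is optimal up to logarithmic factors (Remark~\ref{rem:f2}). The algorithms of \cite{CGMS26,ACS26} use small space, and ours does not.

\paragraph{Techniques.}
Let $s$ be the noisy data used by the oblivious algorithm. To find a correct answer, it is enough to estimate a few probabilities $\E[\phi(s)]$. We draw a somewhat less noisy version $y$ of the data and keep it secret. Adding the missing noise to $y$ defines a distribution over $s$, which we use as the prior of an exponential-weights learner. Reverse hypercontractivity shows that this prior is hard to mislead. An adversary who has learned $I$ bits about $y$ can increase the learner's total squared error by only $O(I/q)$, where $q$ measures how much less noisy $y$ is than $s$.

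The learner needs a teacher to point out and correct its errors. Since errors are rare, the teacher speaks less often than the learner, so less leaks about the teacher's own noise. We make the teacher a second learner with independent noise, give it a teacher in turn, and continue for $O(\log T)$ layers. So little leaks about the last layer that it needs no correction.

The difficulty is that the teachers are inexact. A learner that disagrees with a teacher of error $\gamma$ is provably wrong only when the disagreement exceeds $\gamma$, so its own error can reach $2\gamma$. Doubling at every layer would cost a factor polynomial in $T$. We avoid this with two devices. The update rule passes \emph{total squared} error from teacher to learner with coefficient exactly one. Also, a random half of each teacher's lessons are audited by the next layer, so the rounds on which a layer is trained represent those on which it teaches. The errors of the layers then add.

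\subsection{Related Work}

The separation of \cite{BGW26} builds on the correlated vector queries of Bun, Steinke, and Ullman \cite{BSU19}. Li, Wang, and Ye \cite{LWY26} separate the two settings for a selection problem with relative error. Neither problem is numerical. Denisov et al.\ \cite{DMRST22} show that pure DP and Gaussian matrix mechanisms keep their \emph{privacy} on adaptive streams; our concern is accuracy.

The closest result is that of Nikolov and Tang \cite{NT26}, who answer adaptive linear queries within polylogarithmic factors of the best Gaussian factorization mechanism. They also use a hierarchy of learners of geometrically decreasing size. Their layers are orthogonal subspaces, corrected by private tests on the raw data, and their argument uses the linearity of the queries. Our layers are independent noisy copies of the data that correct each other. This is what lets us treat nonlinear estimators, evolving data, pure privacy, and the local model.

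Several of our ingredients are standard. Answering from a learner and paying for its mistakes goes back to private multiplicative weights \cite{HR10}, and union bounds over short transcripts appear in \cite{DFHPRR15}. The coefficient-one inequality is the $H^\infty$ property of least mean squares and of its mirror-descent variants \cite{HSK96,KWH06}. Reverse hypercontractivity is due to Borell \cite{Bor82}. Our inequality for local randomizers is a variant of the one for simple operators in \cite{MOS13}, and the decomposition of Laplace noise that we use appears in \cite{KHP17}.

For Theorem~\ref{thm:intro-norm}, we follow \cite{ACS26} in combining a random projection with continual counting. The recursion over time adapts the estimator--corrector--learner scheme of Gribelyuk, Lin, Woodruff, Yu, and Zhou \cite{GLWYZ26}, which also underlies \cite{CGMS26}. The recent paper \cite{GLLMWYZ26} studies the space complexity of robust second-moment estimation through adaptive data analysis. We make no claim about that non-private problem.

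\subsection{Open Questions}

Our exponents are large, and we have not tried to reduce them. \emph{What is the smallest possible factor in Theorem~\ref{thm:intro-main}, and for which estimators can it be attained efficiently?}

The theorem does not rule out numerical separations. It says that the oblivious algorithm in a separation by more than polylogarithmic factors in the privacy parameter must be of another kind. It might, for instance, choose its measurements from earlier noisy values, as private gradient descent does. \emph{Which algorithms with such feedback admit a similar conversion?}

\section{Preliminaries}

All maps are assumed measurable, $\|\cdot\|$ is the Euclidean norm, and $\Lap(\rho)$ has density $e^{-|y|/\rho}/(2\rho)$. Constants hidden by $O(\cdot)$ are absolute.

\subsection{Privacy and Accuracy under Continual Observation}

At step $t\in[T]$ an algorithm receives a private record $x_t$, and possibly a public input such as a query, and returns an output. We write $x_{\le t}$ for the first $t$ steps, public inputs included. Two streams are \emph{neighbors} if they differ only in one private record.

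\begin{definition}[DP under adaptive continual observation \cite{JRSS23}]
An adversary chooses each input after seeing the earlier outputs. At one step of its choice it submits two records, and a hidden bit determines which one the algorithm receives. Let $V_0,V_1$ be the adversary's views for the two values of the bit. The algorithm is \emph{$(\eps,\delta)$-DP under adaptive continual observation} if $\Pr[V_b\in S]\le e^\eps\Pr[V_{1-b}\in S]+\delta$ for all adversaries, events $S$, and $b\in\{0,1\}$.
\end{definition}

\begin{definition}[Numerical problems]
A \emph{numerical problem} consists of a set of $W\ge2$ real numbers, the possible outputs, and an interval of correct answers for each prefix $x_{\le t}$. An algorithm is \emph{obliviously accurate} if, for every fixed stream and every $t$, its $t$-th output is correct with probability at least $2/3$. It is \emph{adaptively $\beta$-accurate} if, against every adversary that chooses inputs from earlier outputs, all $T$ outputs are correct with probability at least $1-\beta$.
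\end{definition}

Several statistics can be released per record by adding steps that carry no private record.

\subsection{Perturbation Mechanisms}

\begin{definition}\label{def:mech}
A \emph{perturbation mechanism with parameter $\mu$} produces a value $s_t$ at each step, using independent noise, in one of the following ways.
\begin{itemize}
\item \textbf{Gaussian:} $s_t=\psi_t(x_{\le t})+\cN(0,\Id)$, for deterministic maps $\psi_t$ into $\R^{m_t}$ such that $\sum_t\|\psi_t(x_{\le t})-\psi_t(x'_{\le t})\|^2\le\mu^2$ for all neighbors $x,x'$.
\item \textbf{Laplace:} $s_t=\psi_t(x_{\le t})+\Lap(1)^{\otimes m_t}$, where $\sum_t\|\psi_t(x_{\le t})-\psi_t(x'_{\le t})\|_1\le\mu$ for all neighbors.
\item \textbf{Local:} $s_t$ is drawn from a distribution $R_t(x_t)$ on a finite set, where $R_t(x)\le e^\mu R_t(x')$ pointwise for all records $x,x'$.
\end{itemize}
A \emph{post-processing} of the mechanism computes its $t$-th output from $s_{\le t}$, the public inputs so far, and its own coins.
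\end{definition}

The next fact is known (see \cite{DMRST22,FZ21}). We include its short proof.

\begin{fact}\label{fact:privacy}
Under adaptive continual observation, a post-processing of a Laplace or local mechanism with parameter $\mu$ is $(\mu,0)$-DP, and a post-processing of a Gaussian mechanism is $\bigl(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\,\delta\bigr)$-DP. The Gaussian bound also holds when measurements are chosen from earlier noisy values and data-independent coins, provided that the bound $\mu^2$ holds for every possible sequence of choices.
\end{fact}

\begin{proof}
Reveal all noisy values to the adversary, and fix all coins other than the noise. The noisy values then determine two neighboring streams. In the Laplace and local cases the log-likelihood ratio $Z$ is at most $\mu$ pointwise. In the Gaussian case $Z=\sum_i(\ip{\Delta_i}{g_i}+\|\Delta_i\|^2/2)$, where each shift $\Delta_i$ is determined before the standard Gaussian $g_i$ is drawn and $\sum_i\|\Delta_i\|^2\le\mu^2$. Hence $\E e^{uZ}\le e^{u(u+1)\mu^2/2}$ for $u>0$, and Markov's inequality gives $\Pr[Z>\mu^2/2+\mu\sqrt{2\ln(1/\delta)}]\le\delta$.
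\end{proof}

\section{A Layered Algorithm for Adaptive Queries}\label{sec:layers}

This section does not involve privacy. A \emph{client} makes moves $z_1,z_2,\dots$, and each legal sequence $z_{\le t}$ has a true value $F_t=F(z_{\le t})\in[-1,1]$. In our applications a move consists of new data and a query. A \emph{predictor} has a random seed $g$ and returns a real number $\pred_g(z_{\le t},\theta_{<t})$, where $\theta_i\in\R$ is a correction that it was given in round $i$. The property that we need refers only to fixed moves and fixed corrections.

\begin{definition}[Reliable predictor]\label{def:reliable}
A predictor is \emph{$(q,D)$-reliable} if, for every fixed legal $z_{\le t}$, every fixed $\theta\in\R^t$ with at most $D$ nonzero entries, and every real $I$ with $1\le I\le D$,
\[
\Pr_g\Bigl[\ \sum_{i\le t}\Bigl(\theta_i\bigl(\pred_g(z_{\le i},\theta_{<i})-F_i\bigr)+\tfrac12\theta_i^2\Bigr)<-\frac Iq\ \Bigr]\le e^{-I}.
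\]
We allow $D=\infty$.
\end{definition}

Algorithm~\ref{alg:layers} has parameters $n\ge k\ge1$, $\beta,\gamma\in(0,1/2]$, and $\tau\ge0$. It reports only answers of magnitude at least $\tau$, and it stops after $n$ rounds or $k$ reports. Section~\ref{sec:main} uses $\tau=0$ and $k=n$. Set
\[
\lambda=\ln\frac{2n}{\beta\gamma},\qquad L=\lceil\log_2k\rceil+2,\qquad \kappa=\frac{\gamma^2}{10^4L^4},
\]
and let $G$ be the grid on $[-1,1]$, endpoints included, with spacing $\zeta=1/\lceil32/\kappa\rceil$. Both $L$ and $\ln|G|$ are $O(\lambda)$. The client may be randomized. It sees only the replies, and after any sequence of replies it either makes a legal move or stops.

\begin{algorithm}[ht]
\caption{Layered prediction with random audits}\label{alg:layers}
\begin{algorithmic}[1]
\State Draw independent seeds $g^1,\dots,g^L$ and independent fair bits $b^j_t$.
\For{each move $z_t$}
\State For $j\in[L]$, let $e^j_t$ be a point of $G$ nearest to $\pred_{g^j}(z_{\le t},\theta^j_{<t})$.
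\State Let $V_t$ be the largest $j\ge2$ with $|e^j_t-e^{j-1}_t|>\frac{\gamma}{2L}$, or $1$ if there is none.
\State Let $a_t=e^{V_t}_t$. Report $a_t$ if $|a_t|\ge\tau$, and reply $\bot$ otherwise.
\If{$V_t=1$ and the reply was $\bot$}
\State $J_t\gets0$.
\Else
\State $J_t\gets$ the least $j\ge V_t$ such that $j=L$ or $b^j_t=0$.
\EndIf
\State Set $\theta^j_t=(e^{j+1}_t-e^j_t)/2$ for $j<J_t$, and $\theta^j_t=0$ for all other $j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Layering lemma]\label{lem:layers}
There is a constant $C$ such that the following holds. If the predictor is $(q,D)$-reliable with $q\ge C\lambda^{10}/\gamma^2$ and $D\ge Ck\lambda^6$, then for every client, with probability at least $1-\beta$, Algorithm~\ref{alg:layers} satisfies $|a_t-F_t|\le\gamma$ in every round.
\end{lemma}

Layer $j$ affects the run only through the rounds with $J_t\ge j$. We show by induction on time that the number of these rounds roughly halves from each layer to the next.

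\begin{proof}[Proof of Lemma~\ref{lem:layers}]
After $t$ rounds, let
\[
S_j=\{i\le t:J_i\ge j\},\qquad N_j=|S_j|,\qquad U_j=\{i\le t:V_i\le j\le J_i\}.
\]
For $j<L$ we have the disjoint unions
\begin{equation}\label{eq:sets}
S_j=\{i:V_i>j\}\cup U_j,\qquad S_{j+1}=\{i:V_i>j\}\cup\{i\in U_j:b^j_i=1\}.
\end{equation}
Define
\[
\Delta=L\ln\frac{8L}\beta,\qquad k_j=2^{L-j}\lceil2\cdot10^4L^3\Delta\rceil,\qquad I_j=k_j\Bigl(4\ln(n|G|+1)+\ln\frac{4nL}\beta\Bigr).
\]
Then $k_1\ge k$, $I_L=O(\lambda^6)$, and $I_1=O(k\lambda^6)$. For large enough $C$ we therefore have $4k_j\le I_j\le D$ and $I_L/q\le\kappa/8$. Since $k_L\ge2$, also $I_j/q\le\kappa k_j/16$.

\medskip\noindent\textbf{Step 1: a short list determines the effect of one layer.}
Fix $j$, and fix all randomness except $g^j$. We claim that the first $t$ rounds can be replayed without $g^j$ from the list $\{(i,e^j_i):i\in S_j\}$. The other layers' predictions can be computed from their seeds, the moves, and their earlier corrections. In a listed round we thus know every prediction. In an unlisted round, $J_i<j$. If $j=1$, the reply is $\bot$ and all corrections vanish. If $j\ge2$, then $V_i<j$, so $V_i$, the reply, $J_i$, and all corrections are determined by $e^1_i,\dots,e^{j-1}_i$ and the fixed bits. The replay gives the moves $z_{\le t}$, the corrections $\theta^j_{\le t}$, which are supported on the list, and the client's next move.

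There are at most $(n|G|+1)^{4k_j}$ lists of length at most $4k_j$. Discard those whose replay is inconsistent. For $j<L$, apply Definition~\ref{def:reliable} with $I=I_j$ to the moves and corrections obtained from each list and each $t$. Layer $L$ is never corrected. For it, use the list for the first $t-1$ rounds to determine $z_{\le t}$, and apply the definition with $I=I_L$ to $\theta=(0,\dots,0,\pm\sqrt\kappa/2)$. Outside the two bad events, its prediction is within $\sqrt\kappa/4+2I_L/(q\sqrt\kappa)\le\sqrt\kappa/2$ of $F_t$.

The bad events of layer $j$ have total probability at most $2n(n|G|+1)^{4k_j}e^{-I_j}\le\beta/(2L)$. So with probability at least $1-\beta/2$, at every time $t$ at which $N_j\le4k_j$ for all $j$, the actual run satisfies
\begin{align}
\sum_{i\in S_{j+1}}\Bigl(\theta^j_i\bigl(\pred_{g^j}(z_{\le i},\theta^j_{<i})-F_i\bigr)+\tfrac12(\theta^j_i)^2\Bigr)&\ge-\frac{\kappa k_j}{16}&&(j<L),\label{eq:reliable}\\
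|e^L_i-F_i|&\le\sqrt\kappa&&(i\le t).\label{eq:top}
\end{align}

\medskip\noindent\textbf{Step 2: the audits are representative.}
Fix $j<L$. Let $X_i=0$ for $i\notin U_j$. For $i\in U_j$, let $X_i$ be either always $1$ or always $\min\{1,(e^j_i-F_i)^2/\gamma^2\}$. In both cases $X_i\in[0,1]$ is determined before $b^j_i$ is examined. Hence $\exp\sum_i\bigl(\pm(2b^j_i-1)X_i/L-X_i/(2L^2)\bigr)$ is a supermartingale. By the maximal inequality and a union bound, with probability at least $1-\beta/2$, at all times, for all $j<L$ and both choices of $X$,
\begin{equation}\label{eq:audit}
\Bigl|\,2\sum_ib^j_iX_i-\sum_iX_i\Bigr|\le\frac1{2L}\sum_iX_i+\Delta.
\end{equation}

\medskip\noindent\textbf{Step 3: errors add across layers.}
Assume the events of Steps 1 and 2. We prove by induction on $t$ that $N_j\le3k_j$ for all $j$. If this holds after round $t-1$, then $N_j\le4k_j$ after round $t$, so \eqref{eq:reliable} and \eqref{eq:top} apply. By \eqref{eq:top} and the definition of $V_i$,
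\begin{equation}\label{eq:close}
|e^j_i-F_i|\le L\cdot\frac\gamma{2L}+\sqrt\kappa\le\gamma\qquad\text{whenever }j\ge V_i.
\end{equation}
In particular $|a_t-F_t|\le\gamma$, so it only remains to complete the induction.

Consider a round in $S_{j+1}$ and omit its index. We have $\theta^j\pred_{g^j}\le\theta^je^j+\zeta$. Indeed, if the prediction is in $[-1,1]$, this follows from $|\theta^j|\le1$. If it exceeds $1$, then $e^j=1$ and $\theta^j\le0$, and the remaining case is symmetric. Moreover, since $\theta^j=(e^{j+1}-e^j)/2$,
\[
\theta^j(e^j-F)+\tfrac12(\theta^j)^2=\tfrac14\Bigl((e^{j+1}-F)^2-(e^j-F)^2-\tfrac12(e^{j+1}-e^j)^2\Bigr).
\]
Write $E_j=\sum_{i\in S_j}(e^j_i-F_i)^2$. Substitute into \eqref{eq:reliable}, and use $k_j=2k_{j+1}$ and $4\zeta N_{j+1}\le\kappa k_{j+1}/2$, to get
\begin{equation}\label{eq:energy}
\sum_{i\in S_{j+1}}\Bigl((e^j_i-F_i)^2+\tfrac12(e^{j+1}_i-e^j_i)^2\Bigr)\le E_{j+1}+\kappa k_{j+1}.
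\end{equation}
By \eqref{eq:close}, the truncation in Step 2 has no effect on $U_j$. So \eqref{eq:sets} and \eqref{eq:audit} give
\[
E_j\le2\Bigl(1+\frac1L\Bigr)\sum_{i\in S_{j+1}}(e^j_i-F_i)^2+2\gamma^2\Delta.
\]
Combining this with \eqref{eq:energy} and $2\gamma^2\Delta/k_L\le L\kappa$,
\[
\frac{E_j}{k_j}\le\Bigl(1+\frac1L\Bigr)\Bigl(\frac{E_{j+1}}{k_{j+1}}+\kappa\Bigr)+2^{j-L}L\kappa.
\]
Since $E_L/k_L\le4\kappa$ by \eqref{eq:top}, we obtain $E_j/k_j\le e(4+2L)\kappa\le11L\kappa$ for every $j$.

\medskip\noindent\textbf{Step 4: disagreements are rare.}
Each round with $V_i=j+1$ lies in $S_{j+1}$ and contributes at least $\gamma^2/(8L^2)$ to the left side of \eqref{eq:energy}. There are therefore at most $96L^3\kappa k_{j+1}/\gamma^2\le0.01k_{j+1}/L$ such rounds. Summing over layers, at most $0.02k_{j+1}/L$ rounds have $V_i>j$.

Every round of $S_1$ has a report or has $V_i>1$, so $N_1/k_1\le1+0.02/L$. By \eqref{eq:sets} and \eqref{eq:audit} with $X_i=1$ on $U_j$,
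\[
\frac{N_{j+1}}{k_{j+1}}\le\Bigl(1+\frac1L\Bigr)\frac{N_j}{k_j}+\frac{0.02}L+\frac\Delta{k_L}\le\Bigl(1+\frac1L\Bigr)\frac{N_j}{k_j}+\frac{0.03}L.
\]
Thus $N_j/k_j\le1.03e<3$ for all $j$, which completes the induction.
\end{proof}

\section{From Oblivious to Adaptive Accuracy}\label{sec:main}

\begin{theorem}[Adaptive accuracy for perturbation mechanisms]\label{thm:main}
There is a constant $C$ such that the following holds. Suppose that a post-processing of a perturbation mechanism with parameter $\mu$ is obliviously accurate for a numerical problem with $T$ steps and $W$ possible outputs. Let $\beta\in(0,1/2]$ and $\ell=\ln(2T\lceil\log_2W\rceil/\beta)$. Put
\[
\mu'=\begin{cases}C\ell^{11/2}\mu&\text{in the Gaussian case,}\\ C\ell^{11}\mu&\text{in the Laplace and local cases,}\end{cases}
\]
and in the local case assume $\mu'\le1$. Then some post-processing of a mechanism of the same type with parameter $\mu'$ is adaptively $\beta$-accurate for the same problem.
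\end{theorem}

The new algorithm is private under adaptive continual observation by Fact~\ref{fact:privacy}. We first prove an inequality for each type of noise (Section~\ref{sec:rhc}), and then use it to build a reliable predictor (Section~\ref{sec:conversion}).

\subsection{Reverse Hypercontractivity for the Three Mechanisms}\label{sec:rhc}

For a random map $K$, write $Ku(y)=\E[u(K(y))]$.

\begin{lemma}\label{lem:rhc}
Let $q\ge7$, and let $\cM$ be a perturbation mechanism with parameter $\mu$, where $\mu\le1/(4q)$ in the local case. There are a mechanism $\cM'$ of the same type and a random map $K$ with the following properties. The parameter of $\cM'$ is $\sqrt{1+q}\,\mu$ in the Gaussian case and $8q\mu$ otherwise. The map $K$ acts independently on each coordinate or local message, and does not use the private records. For every fixed prefix of a stream, if $P$ and $Q$ are the laws of the values produced by $\cM$ and $\cM'$, then every bounded $f$ satisfies
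\begin{equation}\label{eq:rhc}
\E_Q\bigl[(Ke^f)^{-q}\bigr]\le\exp(-q\,\E_Pf).
\end{equation}
\end{lemma}

For Gaussian noise we use the following case of Borell's theorem.

\begin{fact}[\cite{Bor82}; see also \cite{MOS13}]\label{fact:borell}
Let $g,g'$ be independent standard Gaussians, let $q>0$, and let $\rho^2\le1/(1+q)$. For bounded $f$,
\[
\E_g\Bigl[\bigl(\E_{g'}\,e^{f(\rho g+\sqrt{1-\rho^2}\,g')}\bigr)^{-q}\Bigr]\le\exp\bigl(-q\,\E f(g)\bigr).
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:rhc}]
It suffices to treat one coordinate. To see this, suppose that \eqref{eq:rhc} holds for $(P_1,Q_1,K_1)$ and $(P_2,Q_2,K_2)$, and consider their product. Put $\bar f=\E_{s_1\sim P_1}f(s_1,\cdot)$. For fixed $y_2$,
\[
\E_{y_1}\bigl[(Ke^f)(y_1,y_2)^{-q}\bigr]\le\exp\bigl(-q\,\E_{s_1}\ln K_2e^{f(s_1,\cdot)}(y_2)\bigr)\le\bigl(K_2e^{\bar f}(y_2)\bigr)^{-q},
\]
by the inequality for the first coordinate and the convexity of $f\mapsto\ln K_2e^f(y_2)$. Now average over $y_2$, and use induction for more coordinates.

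\medskip\noindent\textbf{Gaussian noise.}
Let $\rho=(1+q)^{-1/2}$. The mechanism $\cM'$ adds $\cN(0,\rho^2)$ to each measurement, so after rescaling it has parameter $\mu/\rho$. The map $K$ adds $\cN(0,1-\rho^2)$. Then \eqref{eq:rhc} is Fact~\ref{fact:borell}.

\medskip
For the other two cases, let $\chi(r)=r-1-\ln r\ge0$. If $p>0$ and $0<c\le2/(p+2)$, then
\begin{equation}\label{eq:scalar}
(1+c(r-1))^{-p}\le1-pc(r-1)+4\chi(r)\qquad(r>0).
\end{equation}
Indeed, the two sides have the same value and derivative at $r=1$. Bernoulli's inequality gives $(1+c(r-1))^{(p+2)/2}\ge(p+2)cr/2$. So the second derivative of the left side is at most $4p(p+1)/((p+2)r)^2\le4/r^2$, which is the second derivative of the right side.

\medskip\noindent\textbf{Local randomizers.}
Let $P=R_t(x)$, and let $P_0=R_t(x_0)$ for a fixed record $x_0$. The mechanism $\cM'$ samples from $Q=P_0+q(P-P_0)$. Since $|P-P_0|\le2\mu P_0$, we have $|Q-P_0|\le2q\mu P_0\le P_0/2$. So $Q$ is a distribution, and the parameter of $\cM'$ is at most $\ln\frac{1+2q\mu}{1-2q\mu}\le6q\mu$. The map $K$ keeps its input with probability $1/q$ and otherwise samples from $P_0$.

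Let $u=e^f$, and shift $f$ so that $\E_{P_0}u=1$. Then $Ku=1+(u-1)/q$ and $\E_Q(u-1)=q\,\E_P(u-1)$. Also $4Q\le6P_0\le(q-1)P_0\le qP$. By \eqref{eq:scalar},
\[
\E_Q(Ku)^{-q}\le1-q\,\E_P(u-1)+q\,\E_P\chi(u)=1-q\,\E_Pf\le e^{-q\,\E_Pf}.
\]

\medskip\noindent\textbf{Laplace noise.}
Let $\rho=1/(8q)$. The mechanism $\cM'$ adds $\Lap(\rho)$, so after rescaling it has parameter $8q\mu$. The map $K$ keeps its input with probability $\rho^2$ and otherwise adds $\Lap(1)$. By translation, assume $P=\Lap(1)$ and $Q=\Lap(\rho)$. Note that $Q\le P/\rho$.

Let $u=e^f$, $v(y)=\E\,u(y+\Lap(1))$, $h=\ln v$, and $r=u/v$. Shift $f$ so that $h(0)=0$. The function $h$ is bounded, its derivative is Lipschitz, and $|h'|\le1$. Almost everywhere $v-v''=u$, that is, $r-1=-h''-h'^2$. Integrating by parts twice gives $\E_Ph''=\E_Ph$ and $\rho^2\E_Qh''=\E_Qh$. With $X=\E_Ph'^2$ and $Y=\E_P\chi(r)$, it follows that
\[
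\E_Pf=\E_Ph+\E_P(r-1)-Y=-X-Y.
\]
So it is enough to show $\E_Q(Ku)^{-q}\le1+qX+qY$.

We have $Ku=e^h(1+\rho^2(r-1))$. The weighted AM--GM inequality with $a=1/32$ gives
\[
(Ku)^{-q}\le(1-a)e^{-qh/(1-a)}+a\bigl(1+\rho^2(r-1)\bigr)^{-q/a}.
\]
By \eqref{eq:scalar} and $Q\le P/\rho$, the second term has $Q$-expectation at most
\[
a+q\rho^2\E_Q(h''+h'^2)+4a\,\E_Q\chi(r)\le a+q\,\E_Qh+q\rho X+qY.
\]
For the first term, use $e^{-z}\le1-z+z^2e^{|z|}/2$ and $|h(y)|\le|y|$. By Cauchy--Schwarz, $h(y)^2\le2|y|e^{|y|}X$. The first term therefore has $Q$-expectation at most
\[
1-a-q\,\E_Qh+2q^2X\,\E_Q\bigl[|y|e^{(2q+1)|y|}\bigr]=1-a-q\,\E_Qh+\frac{2q^2\rho X}{(1-(2q+1)\rho)^2}.
\]
The last fraction is at most $\frac23qX$. Adding the two bounds finishes the proof.
\end{proof}

\subsection{The Conversion}\label{sec:conversion}

Let a move $z_i$ consist of a prefix of the stream, extending the previous prefix or equal to it, and a $[0,1]$-valued function $\phi_i$ of the values that $\cM$ produces on that prefix. Its true value is $F_i=\E_P\phi_i$, the expectation over a fresh run of $\cM$ on that prefix.

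The predictor's seed is the noise of $\cM'$. In the local case this is one uniform number per step, used to sample the message. The seed and the prefix determine the values $y$ produced by $\cM'$. With $f_i=\sum_{i'\le i}\theta_{i'}\phi_{i'}$, define
\begin{equation}\label{eq:gibbs}
\pred_g(z_{\le i},\theta_{<i})=\frac{K(\phi_ie^{f_{i-1}})(y)}{K(e^{f_{i-1}})(y)}.
\end{equation}
This depends on the private records only through $y$.

\begin{lemma}\label{lem:gibbs}
Under the hypotheses of Lemma~\ref{lem:rhc}, the predictor \eqref{eq:gibbs} is $(q,\infty)$-reliable.
\end{lemma}

\begin{proof}
Fix $z_{\le t}$ and $\theta$, and write $\pred_i$ for the $i$-th prediction. Since $K$ acts independently on coordinates, we may evaluate every expression on the values $y$ for the longest prefix. Hoeffding's lemma, applied to the law of $K(y)$ reweighted by $e^{f_{i-1}}$, gives
\[
\ln Ke^{f_i}(y)-\ln Ke^{f_{i-1}}(y)\le\theta_i\pred_i+\theta_i^2/8.
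\]
So the sum in Definition~\ref{def:reliable} is at least $\ln Ke^{f_t}(y)-\E_Pf_t$. By \eqref{eq:rhc} and Markov's inequality, this is below $-I/q$ with probability at most $e^{-I}$.
\end{proof}

We now prove Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:layers} with the predictor \eqref{eq:gibbs} and with $n=k=T\lceil\log_2W\rceil$, $\gamma=1/8$, and $\tau=0$. Lemma~\ref{lem:layers} requires $L=O(\ell)$ layers and $q=O(\ell^{10})$. Together, the $L$ independent copies of $\cM'$ form one mechanism of the same type. Its parameter is $\sqrt{L(1+q)}\,\mu$ in the Gaussian case and $8Lq\mu$ otherwise, which is at most $\mu'$ for large enough $C$. In the local case, $\mu'\le1$ then implies $\mu\le1/(4q)$.

Let $o_1<\dots<o_W$ be the possible outputs, and put $o_0=-\infty$. At step $t$, let $O$ denote the $t$-th output of a fresh run of the oblivious algorithm on the current prefix. For each $o$, the probability $\Pr[O\le o]$ is the true value of a move: take $\phi(s)$ to be the probability, over the coins of the post-processing, that it outputs at most $o$ given $s$. This function does not involve the private records.

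We perform binary search, starting from $(i_-,i_+)=(0,W)$. Ask for $\Pr[O\le o_i]$ at the midpoint $i$. Set $i_+=i$ if the reply is at least $1/2$, and $i_-=i$ otherwise. When $i_+=i_-+1$, output $o=o_{i_+}$.

The adversary and the search together form a client. By Lemmas~\ref{lem:layers} and~\ref{lem:gibbs}, with probability $1-\beta$ all replies have error at most $1/8$. Then, at every step, $\Pr[O\le o]\ge3/8$ and $\Pr[O\ge o]\ge3/8$. Since $O$ is incorrect with probability at most $1/3$, some correct answer is at most $o$ and some correct answer is at least $o$. The correct answers form an interval, so $o$ is correct.
\end{proof}

\begin{corollary}[Adaptive analysis of Gaussian data]\label{cor:ada}
Let $\beta,\gamma\in(0,1/2]$. There is an algorithm that, given $O\bigl(\gamma^{-2}\ln^{11}(2k/(\beta\gamma))\bigr)$ independent samples from $\cN(m,\Id_d)$, answers $k$ adaptively chosen queries $\phi_i:\R^d\to[0,1]$. For every $m$ and every analyst, with probability at least $1-\beta$, each answer is within $\gamma$ of $\E_{s\sim\cN(m,\Id_d)}\phi_i(s)$.
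\end{corollary}

\begin{proof}
Take $n=k$, $\tau=0$, and an integer $q\ge7$ as in Lemma~\ref{lem:layers}. The average of $q+1$ samples is distributed as $m+\cN(0,\Id_d/(1+q))$, which is the value $y$ used by the Gaussian predictor. Use $L$ disjoint groups of samples, and apply Lemmas~\ref{lem:layers} and~\ref{lem:gibbs}.
\end{proof}

\section{The Euclidean Norm of an Adaptive Stream}\label{sec:norm}

Records are now vectors $x_t\in\R^d$ with $\|x_t\|\le1$, and $p_t=x_1+\dots+x_t$. Running time counts real arithmetic operations and Gaussian samples.

\begin{theorem}[Norm of the running sum]\label{thm:norm}
Let $\eps\in(0,1]$, $\beta,\delta\in(0,1/2]$, and $\ell=\ln(2T/\beta)$. There is an algorithm that is $(\eps,\delta)$-DP under adaptive continual observation, runs in time $\mathrm{poly}(T,d,\ell)$, and has the following guarantee. Against every adaptive adversary, with probability at least $1-\beta$, its output at every step $t$ is within $O\bigl(\ell^{11}\sqrt{\ln(1/\delta)}/\eps\bigr)$ of $\|p_t\|$.
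\end{theorem}

When $\|p_t\|\approx R$, we need relative error $\gamma\approx\polylog(T)/R$. A random projection needs about $1/\gamma^2$ rows for this. We cannot afford many more, because the noise added to the rows would then be longer than $p_t$. Section~\ref{sec:sketch} shows that $\widetilde O(1/\gamma^2)$ rows withstand $O(1/\gamma^2)$ adaptive reports. Section~\ref{sec:scale} arranges that no projection makes more reports than this, and that each record enters few projections.

\subsection{Inner Products from a Random Projection}\label{sec:sketch}

Let a move be a pair of vectors $u_i,u'_i$ of norm at most $1/2$, with true value $\ip{u_i}{u'_i}$. The seed is a matrix $\Pi$ with $m$ rows and independent $\cN(0,1/m)$ entries. Put
\[
\Phi_i=(\Pi u_i)(\Pi u'_i)^{\top},\qquad C_i=\sum_{i'\le i}\theta_{i'}\Phi_{i'},\qquad \pred_i=\ip{\Id+C_{i-1}}{\Phi_i}_F.
\]
The predictor needs only the projections of the vectors.

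\begin{lemma}\label{lem:sketch}
This predictor is $(m/256,\,m/256)$-reliable.
\end{lemma}

We use two standard bounds. On a fixed subspace of dimension $r\le m$, all singular values of $\Pi$ are within $\sqrt{r/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$ \cite{DS01}. For real weights $c_i$ and independent standard Gaussians $g_i$, the sum $\sum_ic_i(g_i^2-1)$ is below $-2\|c\|\sqrt t-2\|c\|_\infty t$ with probability at most $e^{-t}$ (see \cite[Chapter~2]{BLM13}).

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Fix the moves, $\theta$, and $I$. Let $M=\sum_i\theta_iu_iu_i'^{\top}$, so that $C_t=\Pi M\Pi^\top$ and $\sum_i\theta_iF_i=\tr M$. The vectors with $\theta_i\ne0$ span a space of dimension at most $m/128$. Except with probability $2e^{-m/32}\le2e^{-8I}$, the singular values of $\Pi$ on it lie in $[1/2,3/2]$. In that case $\|C_t\|_F\ge\|M\|_F/4$, and $\|\Phi_i\|_F\le1$ whenever $\theta_i\ne0$. Expanding $\|C_t\|_F^2$ then shows that the sum in Definition~\ref{def:reliable} is at least
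\[
\tr C_t-\tr M+\tfrac12\|C_t\|_F^2.
\]
Diagonalize the symmetric part of $M$ and apply the second bound with $t=2I\le m$. Except with probability $e^{-2I}$, we get $\tr C_t-\tr M\ge-4\|M\|_F\sqrt{2I/m}$. So the sum is at least
\[
\|M\|_F^2/32-4\|M\|_F\sqrt{2I/m}\ \ge\ -256I/m.
\]
The failure probability is at most $2e^{-8I}+e^{-2I}\le e^{-I}$.
\end{proof}

\subsection{Tracking the Norm at One Scale}\label{sec:scale}

Let $H=\lfloor\log_2T\rfloor+1$, $A=1/(2\sqrt H)$, and $B=20\sqrt H$. Fix a radius $R$ and a number $\gamma\le1/(128HB^4)$, and put $\eta=4B^2\gamma$. The procedure of this section is called at some of the time steps, with the promise that $\|p_t\|\le R$. Let $P_i$ be the running sum at the $i$-th call, with $P_0=0$.

For $a\ge1$, let $\low(a)$ be the largest power of two dividing $a$, and let $a^-=a-\low(a)$. Say that $a$ is \emph{live} at call $i$ if $a\le i<a+\low(a)$. The live indices are the positive terms of $i,i^-,i^{--},\dots$, and their number $h_i$ is at most $H$. With $\mathbf e_a$ the standard basis of $\R^T$, define
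\[
v_i=\Bigl(\frac{P_i}{2R},\ A\sum_{a\text{ live at }i}\mathbf e_a\Bigr)\in\R^{d+T},\qquad v_0=0.
\]
Then $\|v_i\|\le1$. The extra coordinates bound the scale factors below, and their projections will be the privacy noise.

Each index $a\in[T]$ has an \emph{oracle}, which is asked for inner products of vectors of norm at most $B$. We call a reply \emph{accurate} if it is either a number of magnitude at least $2\eta$ that is within $\eta$ of the inner product, or it is $\bot$ and the inner product has magnitude at most $3\eta$.

Each live index $a$ has an \emph{anchor} $w_a\in\R^{d+T}$, a scale factor $c_a>0$, and an estimate $\nu_a$. The anchor $w_0=0$ never moves. Write $r_a=w_a-w_{a^-}$. Algorithm~\ref{alg:scale} moves the anchors until each $r_a$ is nearly orthogonal to $v_i-w_a$, and then applies Pythagoras' theorem.

\begin{algorithm}[ht]
\caption{The $i$-th call at radius $R$}\label{alg:scale}
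\begin{algorithmic}[1]
\State $w_i\gets v_i$ and $c_i\gets1$.
\For{each live index $a$, in increasing order}
\While{oracle $a$, asked for $\ip{r_a}{v_i-w_a}$, reports a number}
\State $\xi\gets\eta/B^2$ times the sign of that number. \Comment{a \emph{correction} at $a$}
\State $w_b\gets v_i-(1+\xi)(v_i-w_b)$ for every live $b\ge a$.
\State $c_b\gets(1+\xi)c_b$ for every live $b>a$.
\EndWhile
\If{$a=i$, or there was a correction at $a$ in this call}
\State $\nu_a\gets$ the reply of oracle $a$ for $\ip{r_a/c_a}{r_a/c_a}$, reading $\bot$ as $0$.
\EndIf
\EndFor
\State \Return $4R^2\bigl(\sum_{a\text{ live}}c_a^2\nu_a-A^2h_i\bigr)$.
\end{algorithmic}
\end{algorithm}

At call $i$, the anchor $w_a$ is an affine combination of $v_a,\dots,v_i$, with coefficients determined by the replies. The procedure stores only these coefficients. If $a^-<i<a+\low(a)$, then $i^-\ge a^-$. So every vector sent to oracle $a$ is a known linear combination of the vectors
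\begin{equation}\label{eq:increments}
v_i-v_{i^-}=\Bigl(\frac{P_i-P_{i^-}}{2R},\ A\mathbf e_i\Bigr),\qquad a^-<i<a+\low(a).
\end{equation}

\begin{lemma}\label{lem:scale}
As long as the promise holds and all earlier replies are accurate, every vector sent to an oracle has norm at most $B$, there are at most $1/\gamma^2$ corrections at each index, and every returned value is within $16HB^4\gamma R^2$ of $\|P_i\|^2$.
\end{lemma}

\begin{proof}
We argue by induction along the run. When the while loop for $a$ ends, $|\ip{r_a}{v_i-w_a}|\le3\eta$. Therefore
\begin{equation}\label{eq:pythagoras}
\bigl|\,\|v_i-w_{a^-}\|^2-\|v_i-w_a\|^2-\|r_a\|^2\bigr|\le6\eta,
\end{equation}
and neither anchor moves again in this call. Starting from $w_0=0$, every anchor whose loop has ended satisfies $\|v_i-w_a\|^2\le1+6H\eta\le4$, and so has norm at most $3$. The index $a^-$ is zero or is live at call $a-1$. Hence $\|r_a/c_a\|\le4$ when $w_a$ is created.

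A correction at a live index smaller than $a$ multiplies $r_a$, $c_a$, and $v_i-w_{a^-}$ by the same positive number $1+\xi$. A correction at a larger index changes none of them. So $r_a/c_a$ changes only in corrections at $a$.

Next we bound $c_a$. The $a$-th extra coordinate of $v_i$ is $A$ while $a$ is live. That of $w_{a^-}$ is $0$ when $w_a$ is created. It follows that the $a$-th extra coordinate of $v_i-w_{a^-}$ always equals $Ac_a$. When the loop for $a$ begins, $\|v_i-w_{a^-}\|\le2$. Thus $c_a\le2/A=4\sqrt H$ from then until the end of the call.

During this loop, as long as $\|r_a/c_a\|\le4$, we have $\|r_a\|\le16\sqrt H$, and $u=v_i-w_a$ has norm at most $2+16\sqrt H\le B$. A correction at $a$ replaces $r_a$ by $r_a-\xi u$. Accuracy gives $\xi\ip{r_a}u\ge\eta^2/B^2$, so $\|r_a\|^2$ falls by at least $2\eta^2/B^2-\xi^2B^2=\eta^2/B^2$. Since $c_a\le B$, the quantity $\|r_a/c_a\|^2$ falls by at least $\eta^2/B^4=16\gamma^2$. It therefore stays at most $16$, and there are at most $1/\gamma^2$ corrections at $a$.

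Finally, $w_i=v_i$ throughout call $i$. Summing \eqref{eq:pythagoras} shows that $\sum_a\|r_a\|^2$ is within $6H\eta$ of $\|v_i\|^2$. Each $c_a^2\nu_a$ is within $16H\cdot3\eta$ of $\|r_a\|^2$. The total error is at most $HB^2\eta$, and multiplying by $4R^2$ gives the claim.
\end{proof}

\subsection{The Private Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $\mu=\eps/(2\sqrt{2\ln(1/\delta)})$, let $\sigma=C\ell^{15/2}/\mu$ for a large constant $C$, and let $\alpha=16HB^4\sigma=O(\ell^{11}/\mu)$. If $T<8\alpha$, always output $0$. Otherwise run one copy of the procedure for each radius $R\in\{T,T/2,T/4,\dots\}$ with $R\ge8\alpha$, using $\gamma=\sigma/R$. There are at most $H$ radii, we have $1/T\le\gamma\le1/(128HB^4)$, and the error bound of Lemma~\ref{lem:scale} equals $\alpha R$.

At each step, call the copy with $R=T$. If the copy with radius $R$ returns $Z\le R^2/8$ and $R/2$ is one of the radii, call that copy next. Otherwise output $\sqrt{\max\{Z,0\}}$.

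Each oracle is an independent instance of Algorithm~\ref{alg:layers} with the predictor of Lemma~\ref{lem:sketch}. It divides the two vectors by $2B$ and multiplies its report by $4B^2$. Its parameters are $\gamma$, $\tau=2\gamma$, $k=\lceil4/\gamma^2\rceil$, and $n=T+k$, with failure probability $\beta/(2TH)$. It thus has $L=O(\ell)$ matrices, and $m=\Theta(\ell^{10}/\gamma^2)$ rows suffice for Lemma~\ref{lem:layers}. If an oracle reaches its limit of rounds or reports, the algorithm outputs $0$ from then on.

Write each matrix as $\Pi=(\Pi_1\ \Pi_2)$, where $\Pi_1$ has $d$ columns. In place of the projection of the vector \eqref{eq:increments}, the oracle uses
\begin{equation}\label{eq:release}
\frac1{2R}\sum_t\clip(\Pi_1x_t)+A\,\Pi_2\mathbf e_i .
\end{equation}
Here $t$ ranges over the records that make up $P_i-P_{i^-}$, and $\clip$ projects onto the ball of radius $2$. All other projections are computed from these by linearity. The running time is polynomial in $T$, $d$, and $\ell$.

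\medskip\noindent\textbf{Privacy.}
The records are accessed only through \eqref{eq:release}. Treat $\Pi_1$ as a data-independent coin. Each column of $\Pi_2$ is used once, so \eqref{eq:release} adds fresh Gaussian noise of standard deviation $A/\sqrt m$ per coordinate. Changing one record moves the first term by at most $2/R$, which is $4\sqrt{Hm}/R$ standard deviations.

Fix any schedule of calls. At one radius, a record contributes to $P_i-P_{i^-}$ for at most $H$ values of $i$, and each $i$ occurs in \eqref{eq:increments} for at most $H$ oracles. In both cases there is at most one for each value of $\low(\cdot)$. Summing over radii and layers, the squared shifts total at most
\[
\sum_RH^2L\cdot\frac{16Hm}{R^2}=O(\ell^{15}/\sigma^2),
\]
which is at most $\mu^2$ for large enough $C$. Fact~\ref{fact:privacy} gives $(\eps,\delta)$-DP under adaptive continual observation.

\medskip\noindent\textbf{Accuracy.}
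First consider the algorithm without clipping. Each oracle then sees exact projections, and the rest of the experiment depends on its randomness only through its replies. So the rest of the experiment is a client, which we stop if it is about to send a vector of norm greater than $B$. By Lemmas~\ref{lem:layers} and~\ref{lem:sketch} and a union bound, with probability $1-\beta/2$ every oracle replies accurately until it is stopped or reaches a limit.

On this event, induction along the run with Lemma~\ref{lem:scale} shows that neither ever happens. Indeed, an oracle makes at most $2/\gamma^2+1$ reports, in at most $T+2/\gamma^2+1$ rounds. The promise holds at $R=T$, and it passes from $R$ to $R/2$ because $Z\le R^2/8$ implies $\|p_t\|^2\le R^2/8+\alpha R\le R^2/4$.

At the last radius called, $|Z-\|p_t\|^2|\le\alpha R$. If $Z>R^2/8$, the output has error at most $\alpha R/\sqrt Z\le3\alpha$. Otherwise $R<16\alpha$, and the error is at most $\sqrt{\alpha R}\le4\alpha$.

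It remains to show that clipping is unlikely to matter. Still in the experiment without clipping, fix an oracle and all randomness outside it. Each record is a function of that oracle's earlier replies, and there are at most $(n+1)(n|G|+1)^k$ sequences of replies. So the records lie in a fixed set of $e^{O(k\ell)}$ vectors. For a fixed $x$ of norm at most $1$, Gaussian concentration gives $\Pr[\|\Pi_1x\|>2]\le e^{-m/2}$. Take the constant in $m$ large enough. A union bound over these vectors, the layers, and the oracles shows that $\|\Pi_1x_t\|\le2$ always holds, except with probability $\beta/2$. In that case the runs with and without clipping coincide.
\end{proof}

\begin{remark}[Second frequency moment]\label{rem:f2}
In a turnstile stream each $x_t$ is zero or a signed basis vector, and $F_2=\|p_t\|^2$. If an estimate is within $\alpha$ of $\|p_t\|$, then its square is within $2\alpha\sqrt{F_2}+\alpha^2\le\eta F_2+(1+1/\eta)\alpha^2$ of $F_2$, for every $\eta>0$. Theorem~\ref{thm:norm} therefore gives relative error $\eta\le1$ with additive error $\widetilde O(\eps^{-2}\eta^{-1})$.

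This is optimal up to logarithmic factors when $\eps\le1$, $\delta\le\eps/100$, $\eta\le1/4$, and $T\ge1/(\eps\eta)$. Let $g=\lceil1/\eps\rceil$ and $n=g\lfloor1/(4\eta)\rfloor$. Compare streams in which one item is inserted $n$ times and $n+g$ times. By group privacy, an algorithm cannot land in two disjoint sets with probability $0.99$ on the respective streams. So the additive error $a$ must satisfy
\[
2ng\le(n+g)^2-n^2\le\eta\bigl(n^2+(n+g)^2\bigr)+2a\le\tfrac54ng+2a,
\]
which gives $a=\Omega(\eps^{-2}\eta^{-1})$.
\end{remark}

\newpage
\end{document}
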